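\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{float}
\usepackage{algorithm}
\usepackage{xcolor}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\AAA}{\mathcal A}
\newcommand{\BBB}{\mathcal B}
\newcommand{\DDD}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\View}{\mathrm{View}}
\newcommand{\Alg}{\texttt{FadingPERP}}
\newcommand{\note}[1]{\quad{\footnotesize\textcolor{black!60}{\% #1}}}

\title{Private Everlasting Robust Prediction of Rectangles\\ via Fading Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private everlasting robust predictor is trained on a finite sample and then labels an infinite stream of queries, most of which may be adversarial, while protecting both the sample and the queries. Stemmer [2024] constructed an efficient predictor of this kind for axis-aligned rectangles, with sample complexity nearly linear in the dimension. We give a short proof of this theorem, using an algorithm whose entire state is one list of weighted points. The proof has two parts:
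\begin{itemize}
\item {\bf Privacy.} A borderline query makes the weights of the points beyond it fade. The operation that incurs a privacy cost therefore also shrinks the difference between two neighboring executions, and the total cost telescopes.
\item {\bf Utility.} The lost weight is replaced by a single coordinate of the borderline query. A counting argument then bounds the number of points that any query sequence can push out of the predicted rectangle.
\end{itemize}
The only external result that we use is the classical Vapnik--Chervonenkis inequality.
\end{abstract}

\section{Introduction}

A {\em private learner} \citep{KLNRS} turns a labeled sample into a hypothesis that generalizes well and yet reveals little about any single example. The second requirement is formalized by differential privacy.

\begin{definition}[\cite{DMNS}]
Random variables $Y^0,Y^1$ are {\em $(\eps,\delta)$-indistinguishable} if $\Pr[Y^b\in F]\le e^\eps\Pr[Y^{1-b}\in F]+\delta$ for all events $F$ and both $b\in\{0,1\}$. An algorithm is {\em $(\eps,\delta)$-differentially private} if its outputs on any two datasets that differ in one element are $(\eps,\delta)$-indistinguishable.
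\end{definition}

Even thresholds on the real line have no private learner \citep{BNSV,ABLMM}. This motivates {\em private prediction} \citep{DF}, where the hypothesis stays hidden and users only receive labels for the points they ask about. \cite{NNSY} showed that a sample of size roughly quadratic in the VC dimension suffices for answering infinitely many random queries. Their {\em everlasting} predictor keeps learning from the queries, and so it has to protect them too.

\cite{Stemmer} strengthened this model in two ways. A private everlasting {\em robust} predictor (PERP) must stay accurate when just a $\gamma$ fraction of the queries comes from the underlying distribution. A {\em truly everlasting} predictor protects the $i$th query with its own parameter $\bdelta(i)$, where the whole series $\sum_i\bdelta(i)$ is small. The main construction of that work gives the following.

\begin{theorem}[\cite{Stemmer}, informal]\label{thm:old}
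Axis-aligned rectangles in $\R^d$ have an efficient PERP with error $\alpha$ whose training set has size $\approx\frac{d}{\alpha\eps^2}\log^2\frac1\gamma$. It can be taken to be truly everlasting, with a training set of size $\frac{d}{\alpha\eps^2}$ times a polylogarithmic factor.
\end{theorem}

The proof in \citep{Stemmer}, which is the only one we know of, has several layers. Each side of the rectangle is guarded by a copy of \texttt{BetweenThresholds} \citep{BSU,CL}. A second sparse vector mechanism blurs the time at which that copy halts, after which it is restarted on new data. The data is divided among the copies using the Reorder-Slice-Compute theorem of \cite{CLNSS}, and the whole system is rebuilt in phases of growing length. Privacy is shown by a simulation argument that follows the challenge point through these components.

\subsection{Our Contributions}

We prove Theorem~\ref{thm:old} with an algorithm that has no halting rule, no restarts, no slicing, and no phases. The terms in the next statement are defined in Section~\ref{sec:prelims}.

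\begin{theorem}\label{thm:main}
Let $\alpha,\beta,\gamma,\eps\in(0,1]$ and $\delta\in(0,\frac12]$, and write $\Lambda=\ln\frac{d}{\alpha\beta\gamma\eps\delta}$. Algorithm \Alg\ is an $(\eps,\bdelta)$-private $(\alpha,\beta,\gamma,n)$-everlasting robust predictor for axis-aligned rectangles in $\R^d$ in each of the following settings.
\begin{enumerate}
\item {\bf Fixed $\delta$:} $\bdelta\equiv\delta$ and $n=O\big(\frac{d}{\alpha\eps^2}\cdot\Lambda^2\ln\frac1\delta\big)$.
\item {\bf Truly everlasting:} $\bdelta(i)=\frac{\delta}{2(i+1)^2}$, so that $\sum_{i\ge0}\bdelta(i)\le\delta$, and $n=O\big(\frac{d}{\alpha\eps^2}\cdot\Lambda^3\big)$.
\end{enumerate}
Round $t$ of the algorithm takes $O(d(n+t))$ arithmetic operations.
\end{theorem}

Item~1 is Theorem~1.4 of \citep{Stemmer}, including its $\log^2\frac1\gamma$ factor. Item~2 is the formal statement proved there (Theorems~4.6 and~4.14), with a third power of the logarithm where the parameters of that construction have a fifth.\footnote{Numbers refer to the arXiv version of January 2024.} We also obtain the stronger of the two truly everlasting privacy notions proposed there, and our algorithm does not need to know $\alpha$ or $\gamma$.

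\paragraph{Where the simplification comes from.}
Given the answers to its internal tests, our algorithm updates its state by an affine contraction. Hence a training example and a query are protected for the same reason: each perturbs the state by at most $2$ in $\ell_1$, and the perturbation wears off as it is used. The privacy proof is a direct calculation, and invokes no composition, sparse vector, or slicing theorem. The utility proof is a deterministic count followed by uniform convergence. It needs no special treatment of distributions with atoms or of targets with small mass.

\paragraph{Ideas from earlier work.}
Learning from the queries is due to \cite{NNSY}. From \cite{Stemmer} we take the side-by-side testing of a query, the one-sided error, the geometric error budget, and the key insight that a borderline query can replace the data it consumes. Our three-valued test is a variant of \texttt{BetweenThresholds} \citep{BSU}, and charging only its middle answer follows the target-charging and boundary-wrapper ideas of \cite{CL}. Fading is a continuous version of the rule of \cite{KMS}, who delete a point once it has contributed to enough costly answers. We track privacy loss through its exponential moments, as in \citep{Mironov,FZ}; contraction is used for privacy, in a different way, by \cite{FMTT}.

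In related settings, \cite{SS} obtained nearly linear dependence on $d$ for privately learning rectangles over a finite grid. More recently, \cite{Yan} handled adversarial query streams for richer classes, but with a sample that grows with the horizon and without protecting the queries.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
We write $x[j]$ for the $j$th coordinate of $x$, and compare vectors coordinatewise. Datasets are {\em neighboring} if they differ by the insertion of one element. For a finitely supported signed measure $\mu$ we let $\|\mu\|_1=\sum_y|\mu(\{y\})|$. A {\em logistic} random variable $\xi$ has $\Pr[\xi<\theta]=e^\theta/(1+e^\theta)$, and so $\Pr[|\xi|\ge L]\le2e^{-L}$.

\subsection{Preliminaries from private prediction}

A {\em prediction oracle} starts from a labeled dataset $S$. In each round $t=1,2,\dots$ it fixes a hypothesis $h_{t-1}$, then receives a query $x_t$, and replies with $h_{t-1}(x_t)$.

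\begin{definition}[Utility \citep{Stemmer}]
Fix a concept $c$ and a distribution $\DDD$. Let $S$ consist of $n$ independent samples from $\DDD$ labeled by $c$. In every round, independently with probability $\gamma$, the query is a fresh sample from $\DDD$; otherwise it is picked by an adversary who sees all past inputs and outputs. The oracle is an {\em $(\alpha,\beta,\gamma,n)$-everlasting robust predictor} for a class $C$ if, for all $c\in C$, all $\DDD$, and all adversaries, with probability at least $1-\beta$ every $h_t$ satisfies $\Pr_{x\sim\DDD}[h_t(x)\ne c(x)]\le\alpha$.
\end{definition}

Privacy is defined through a game with a secret bit $b$ and $T$ rounds \citep{NNSY,Stemmer}. An adversary $\BBB$ picks the training set, picks the queries adaptively, and sees the replies. At most once, it may pose a {\em challenge}. To do so at time $0$, it submits neighboring training sets $S^0,S^1$, and the oracle receives $S^b$. To do so at time $i\ge1$, it marks its query $x_i$. The oracle then receives $x_i$ if $b=1$ and the empty query $\bot$ if $b=0$, and $\BBB$ sees no reply in this round. Let $r^*$ be the time of the challenge, and let $\View^b$ consist of the coins of $\BBB$ and the replies it sees. The distribution of $r^*$ does not depend on $b$.

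\begin{definition}[Privacy \citep{Stemmer}]\label{def:privacy}
An oracle is {\em $(\eps,\bdelta)$-private} if, for all $\BBB$, all $T$, and all $i\ge0$ with $\Pr[r^*=i]>0$, the variables $\View^0$ and $\View^1$ are $(\eps,\bdelta(i))$-indistinguishable given $r^*=i$.
\end{definition}

This is Definition~3.8 of \citep{Stemmer}. Multiplying by $\Pr[r^*=i]$ gives the relaxed Definition~3.9, which is the one established there. For $\bdelta\equiv\delta$, averaging over $r^*$ shows that the two views are $(\eps,\delta)$-indistinguishable without conditioning, which is the privacy requirement of a PERP.

\subsection{Preliminaries from learning theory}

\begin{theorem}[\cite{VC,AST}]\label{thm:vc}
Let $\mathcal H$ be a (suitably measurable) family of sets that has at most $\Pi$ traces on any $2N$ points, and let $\eta>0$. Draw $N$ independent points from a distribution $P$. With probability at least $1-4\Pi e^{-\eta N/16}$, every $A\in\mathcal H$ that contains at most $\eta N/2$ of these points has $P(A)\le\eta$.
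\end{theorem}

This is the case $z=\sqrt\eta/2$ of the relative deviation bound $\Pr\big[\exists A:P(A)-P_N(A)>z\sqrt{P(A)}\big]\le4\Pi e^{-z^2N/4}$, where $P_N$ is the empirical measure.

\section{A New Construction for Axis-Aligned Rectangles}

Let $k=2d$. An {\em orthant} is a set $\{x\in\R^k:x\le w\}$ with corner $w\in[-\infty,\infty)^k$. A point $x\in\R^d$ lies in the rectangle $\prod_i[a_i,b_i]$ exactly when $(x,-x)$ lies in the orthant with corner $(b,-a)$. It therefore suffices to predict orthants in $\R^k$. We call the indices $j\in[k]$ {\em sides}.

\subsection{An overview of our construction}

The algorithm keeps a list of weighted {\em records}, which are points of $[-\infty,\infty)^k$. Its {\em state} is the measure $\mu$ that gives each set the total weight of the records in it. To label $x$, it checks on every side $j$ that the halfspace
$$H_j(x)=\{y:y[j]\ge x[j]\}$$
has weight at least about $m/2$. The check is made twice, with independent noise, and we show that privacy needs to be paid for only when the two results disagree.

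Upon a disagreement we multiply all the weights in the halfspace by $1-1/m$. Ignoring logarithms, a record thus takes part in about $m$ disagreements before it fades away, and each of them costs it about $1/m$ in privacy. These costs add up in squares, so $m\approx1/\eps^2$ suffices.

Fading alone would let the adversary erase the data. However, a disagreement certifies that $x[j]$ is a legal value for coordinate $j$. So we store this one coordinate, in a record called a {\em stub}, and its weight makes up for the loss. Stubs pile up on their own side, which limits each side to consuming about $m$ units of ordinary data. The total loss is then $km$, which is linear in the dimension. Finally, we let $m$ grow slowly with time, and pay for this by storing every query that is labeled~$1$.

\begin{algorithm}[H]
\caption{\bf \Alg}
{\bf Initial input:} A labeled dataset $S$ over $\R^k$, parameters $\eps,\beta\in(0,1]$, and a nonincreasing function $\bdelta:\{0,1,2,\dots\}\to(0,\frac12]$.

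\smallskip
{\bf Notation:} $\ell_t=\ln\frac{2}{\bdelta(t)}$, \quad $L_t=\ln\frac{8kt^2}{\beta\bdelta(t)}$, \quad $\sigma_t=\frac{72L_t\ell_t}{\eps^2}$, \quad $m_t=2L_t\sigma_t$.

\begin{enumerate}[itemsep=0pt]
\item Store each positive example of $S$ with weight $1$.
\item In round $t=1,2,3,\dots$:
\begin{enumerate}[itemsep=0pt,topsep=0pt]
\item For each side, draw two thresholds $m_t/2+\sigma_t\xi$, using a fresh logistic $\xi$ for each.
\item Receive a query $x$. If $x=\bot$, end the round.
\item For $j=1,\dots,k$:
\begin{enumerate}[itemsep=0pt,topsep=0pt]
\item {\bf Test.} Let $H=H_j(x)$, and let $a\in\{0,1,2\}$ be the number of thresholds of side $j$ that are smaller than $\mu(H)$.
\item {\bf Fade.} If $a=1$, multiply the weight of every record in $H$ by $1-1/m_t$, and then store a {\em $j$-stub} with weight $1$. This is the record whose $j$th coordinate is $x[j]$ and whose other coordinates are $-\infty$.
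\item If $a\le1$, output $0$ and end the round. \note{At most one fade per round.}
\end{enumerate}
\item Store $x$ with weight $1$ and output $1$. \note{Reached only if all tests gave $a=2$.}
\end{enumerate}
\end{enumerate}
\end{algorithm}

The hypothesis $h_{t-1}$ is determined by the state and the thresholds of round $t$. It accepts $x$ if, on every side $j$, the weight $\mu(H_j(x))$ exceeds both thresholds. The parameters $\ell_t,L_t,\sigma_t,m_t$ are nondecreasing and larger than $1$.

Call round $t$ {\em good} if all of its $2k$ thresholds lie in $(0,m_t)$. Then
\begin{equation}\label{eq:bad}
\Pr[\text{round $t$ is not good}]\le4ke^{-L_t}=\frac{\beta\bdelta(t)}{2t^2}.
\end{equation}
Every test in a good round satisfies
\begin{equation}\label{eq:good}
a\ge1\ \Longrightarrow\ \mu(H)>0,\qquad\qquad a\le1\ \Longrightarrow\ \mu(H)<m_t.
\end{equation}
In particular, a fade in a good round removes total weight $\mu(H)/m_t<1$.

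\subsection{Privacy analysis of \Alg}

A test in round $t$ returns $a$ with probability
$$p_\theta(a)=\binom2a e^{a\theta-\psi(\theta)},\qquad\text{where }\ \theta=\frac{\mu(H)-m_t/2}{\sigma_t}\ \text{ and }\ \psi(\theta)=2\ln(1+e^\theta).$$
We chose this test for the identity $\psi''(\theta)=p_\theta(1)$, which lets us charge its entire privacy cost to the answer $a=1$.

\begin{lemma}\label{lem:test}
If $\lambda\ge1$ and $s=\lambda|\theta-\theta'|\le\frac12$, then
$\ \sum_{a=0}^2p_\theta(a)^\lambda\,p_{\theta'}(a)^{1-\lambda}\,e^{-s^2\mathbf 1[a=1]}\le1$.
\end{lemma}

\begin{proof}
Let $\phi=\theta'+\lambda(\theta-\theta')$, so that $|\phi-\theta'|=s$. Then $p_\theta(a)^\lambda p_{\theta'}(a)^{1-\lambda}=e^Gp_\phi(a)$, where
$$G=\psi(\phi)-\psi(\theta')-\lambda\big(\psi(\theta)-\psi(\theta')\big)\le\psi(\phi)-\psi(\theta')-\psi'(\theta')(\phi-\theta')\le\tfrac12s^2e^s\,p_\phi(1).$$
The first inequality is the convexity of $\psi$. The second is Taylor's theorem, together with $|(\ln\psi'')'|=|1-\psi'|\le1$ and $\psi''(\phi)=p_\phi(1)$. For $s\le\frac12$ we have $\frac12s^2e^s\le\frac78s^2\le1-e^{-s^2}$, so $G\le z$ for $z=(1-e^{-s^2})p_\phi(1)$. The sum in the lemma equals $e^G(1-z)\le e^{G-z}\le1$.
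\end{proof}

\begin{lemma}\label{lem:states}
Let $i\ge0$, and let $\mu,\mu'$ be states with $\|\mu-\mu'\|_1\le2$. Execute rounds $i+1,\dots,T$ once from $\mu$ and once from $\mu'$, against the same deterministic adversary. Then the two sequences of test answers are $(\eps,\bdelta(i)/2)$-indistinguishable.
\end{lemma}

\begin{proof}
Let $P$ and $Q$ be the distributions of the two sequences, and let $\lambda=3\ell_i/\eps$. Fix a sequence $\omega$ of answers. It determines the outputs, hence the queries, hence the tested halfspaces and all the updates. So along $\omega$ the two states undergo the same operations.

Consider the measure $\nu=|\mu-\mu'|$ as the states evolve along $\omega$. Its total mass starts at no more than $2$. Storing a record leaves $\nu$ unchanged, and fading $H$ in round $t$ lowers its total mass by exactly $\nu(H)/m_t$. Therefore
\begin{equation}\label{eq:telescope}
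\sum_{\text{tests with }a=1}\frac{\nu(H)}{m_t}\le2.
\end{equation}
For a test of $H$ in round $t>i$, let $\theta,\theta'$ be its parameters in the two executions, and let $s=\lambda|\theta-\theta'|\le\lambda\nu(H)/\sigma_t$. Using $\nu(H)\le2$ and $\sigma_t^2=36m_t\ell_t/\eps^2$ and $\ell_t\ge\ell_i$, we get
$$s\le\frac{2\lambda}{\sigma_t}\le\frac12\qquad\text{and}\qquad s^2\le\frac{2\lambda^2\nu(H)}{\sigma_t^2}\le\frac{\ell_i}2\cdot\frac{\nu(H)}{m_t}.$$
By~\eqref{eq:telescope}, the values $s^2$ of the tests with $a=1$ sum to at most $\ell_i$, for every $\omega$. Hence
$$e^{-\ell_i}\sum_\omega P(\omega)^\lambda Q(\omega)^{1-\lambda}\le\sum_\omega\ \prod_{\text{tests in }\omega}p_\theta(a)^\lambda\,p_{\theta'}(a)^{1-\lambda}\,e^{-s^2\mathbf 1[a=1]}\le1.$$
For the last step, view the sequences $\omega$ as the leaves of a finite ternary tree. By Lemma~\ref{lem:test}, the three factors leaving any node sum to at most $1$. Markov's inequality now gives
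$$\Pr_{\omega\sim P}\big[P(\omega)>e^\eps Q(\omega)\big]\le e^{\ell_i-(\lambda-1)\eps}=e^{\eps-2\ell_i}\le e^{-\ell_i}=\bdelta(i)/2.$$
Thus $P(F)\le e^\eps Q(F)+\bdelta(i)/2$ for every event $F$. The other direction is symmetric.
\end{proof}

\begin{theorem}\label{thm:privacy}
\Alg\ is $(\eps,\bdelta)$-private.
\end{theorem}

\begin{proof}
Fix the coins of $\BBB$ and the thresholds of rounds $1,\dots,i$, using the same values for $b=0$ and $b=1$. These determine whether $r^*=i$; suppose that this holds. Up to the end of time $i$, the adversary sees the same things in both games. If $i=0$, the two states are then at distance at most $1$. If $i\ge1$ and round $i$ is good, they are at distance at most $2$, since $\bot$ changes nothing, while $x_i$ removes weight less than $1$ and adds weight at most $1$. The rest of the view is a function of the later test answers, so by Lemma~\ref{lem:states} the views are $(\eps,\bdelta(i)/2)$-indistinguishable.

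The thresholds of round $i$ are independent of the event $r^*=i$. So by~\eqref{eq:bad}, given this event, round $i$ fails to be good with probability at most $\bdelta(i)/2$. Averaging over the fixed values proves the theorem.
\end{proof}

\subsection{Utility analysis of \Alg}

Let $R_0=\{x:x\le w\}$ be the target orthant, and let $\mu_r$ be the state at the start of round $r$. Let $u_r[j]$ be the largest real $v$ with $\mu_r(\{y:y[j]\ge v\})\ge m_r$, or $-\infty$ if there is none. For $t\ge1$ define
$$R_t=\{x\in\R^k:x\le u_r\text{ for all }1\le r\le t\}.$$
These are nested orthants, $R_1\supseteq R_2\supseteq\cdots$. The next lemma holds for every sequence of queries. We count points with multiplicity, and regard the examples in $S$ as received at time $0$.

\begin{lemma}\label{lem:count}
Suppose that all rounds are good, and let $0\le s<t$. Then:
\begin{enumerate}
\item $R_t\subseteq\{x:h_{t-1}(x)=1\}\subseteq R_0$.
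\item At most $km_t$ of the points received up to time $s$ lie in $R_s\setminus R_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Initially every record $y$ satisfies $y\le w$. As long as this holds, a test of $H_j(x)$ can give $a\ge1$ only if $x[j]\le w[j]$, by~\eqref{eq:good}. So the property is preserved, and $h_{t-1}$ accepts only points of $R_0$. If $x\in R_t$, then $\mu_t(H_j(x))\ge m_t$ for all $j$, and $h_{t-1}$ accepts $x$. This proves Item~1.

For Item~2, let $r_j\le t$ be a round that minimizes $u_r[j]$, and let $U_j=\{y:y[j]>u_{r_j}[j]\}$. Then $\mu_{r_j}(U_j)\le m_{r_j}\le m_t$, and every point of $\R^k$ outside $R_t$ lies in some $U_j$. By~\eqref{eq:good}, every halfspace faded on side $j$ in the first $t$ rounds is contained in $U_j$, and so is the stub created with it. Call a record {\em ordinary} if it is not a stub, and define
\begin{align*}
A_j&=\text{the weight of the ordinary records in $U_j$ at the start of round $r_j$},\\
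B_j&=\text{the weight that ordinary records lost to fades on side $j$ before round $r_j$}.
\end{align*}
A fade on side $j$ removes less than $1$ from the ordinary records and the $j$-stubs together, and then adds a $j$-stub of weight $1$. Fades on other sides do not touch $j$-stubs. So the $j$-stubs weigh at least $B_j$ at the start of round $r_j$, and therefore
$$A_j+B_j\le\mu_{r_j}(U_j)\le m_t.$$

It remains to show that each point $x\in R_s\setminus R_t$ received up to time $s$ contributes at least $1$ to $\sum_j(A_j+B_j)$. By Item~1, $x$ was stored with weight $1$ when it arrived. Among the sides with $x\in U_j$, take one with the smallest $r_j$. Since $x\in R_s$ we have $r_j>s$, so $x$ was stored before round $r_j$. The weight that $x$ still has at the start of that round is counted in $A_j$. Any weight that it lost earlier was lost on a side $j'$ with $x\in U_{j'}$. Such a side has $r_{j'}\ge r_j$, so this weight is counted in $B_{j'}$.
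\end{proof}

\begin{theorem}\label{thm:utility}
Let $t_0=0$, and let $t_p=4^p\lceil n/\gamma\rceil$ for $p\ge1$. If
\begin{equation}\label{eq:n}
2^p\alpha n\ge4k\,m_{t_{p+1}}\qquad\text{for all }p\ge0,
\end{equation}
then \Alg\ is an $(\alpha,\beta,\gamma,n)$-everlasting robust predictor for orthants.
\end{theorem}

\begin{proof}
For $p\ge0$, let $E_p$ be the following event: for all orthants $R,R'$ such that $R\setminus R'$ contains at most $km_{t_{p+1}}$ of the points received up to time $t_p$, we have $\DDD(R\setminus R')\le\alpha/2^{p+1}$.

We bound the probability that $E_p$ fails using Theorem~\ref{thm:vc}. Differences of two orthants have at most $(2N+1)^{2k}$ traces on $2N$ points. For $p=0$, apply the theorem to $S$, with $N=n$ and $\eta=\alpha/2$. For $p\ge1$, apply it to the first $N=t_p$ queries, after replacing each adversarial query by a dummy symbol that belongs to no set. This sequence is i.i.d., and each of its entries hits a set $A$ with probability $\gamma\DDD(A)$, so we take $\eta=\gamma\alpha/2^{p+1}$. Write $t=t_{p+1}$. In both cases $2N+1\le t$ and $\eta N/2\ge2^{p-2}\alpha n\ge km_t$. As $t^2\le e^{L_t}$ and $m_t\ge144L_t$,
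$$\Pr[E_p\text{ fails}]\le4t^{2k}e^{-km_t/8}\le4e^{-L_t}\le\frac{\beta}{4t^2}.$$
Together with~\eqref{eq:bad}, this shows that all rounds are good and all the events $E_p$ hold, except with probability $\sum_{t\ge1}\frac{\beta}{2t^2}<\beta$.

In that case, Item~2 of Lemma~\ref{lem:count} gives $\DDD(R_{t_p}\setminus R_{t_{p+1}})\le\alpha/2^{p+1}$ for every $p$. By Item~1, each hypothesis $h_{t-1}$ errs only inside $R_0\setminus R_t\subseteq\bigcup_{p\ge0}(R_{t_p}\setminus R_{t_{p+1}})$, and this set has mass at most $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy is Theorem~\ref{thm:privacy}. Round $t$ makes $O(k)$ scans of at most $n+t$ records, reading one coordinate of each per scan, which gives the running time. It remains to verify~\eqref{eq:n}. Recall that $m_t=144L_t^2\ell_t/\eps^2$. In both settings, multiplying $t$ by $4$ adds less than $6$ to each of $L_t$ and $\ell_t$. Hence $m_{t_{p+1}}\le(1+6p)^3m_{t_1}=O(2^p)\cdot m_{t_1}$, and~\eqref{eq:n} holds as soon as $n\ge C\frac{d}{\alpha\eps^2}L_{t_1}^2\ell_{t_1}$ for an absolute constant $C$.

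Let $\Lambda'=\ln\frac1\delta$ in the first setting and $\Lambda'=\Lambda$ in the second, and take $n=\lceil K\frac{d}{\alpha\eps^2}\Lambda^2\Lambda'\rceil$ with $K\ge2$. Since $t_1=4\lceil n/\gamma\rceil$, we have $L_{t_1}=O(\Lambda\ln K)$ and $\ell_{t_1}=O(\Lambda'\ln K)$. So the requirement is met once $K$ exceeds an absolute constant.
\end{proof}

\begin{remark}
We did not optimize the running time. The algorithm of \cite{Stemmer} likewise uses memory linear in $t$, and spends time at least linear in $t$ in a round that ends a phase, but its other rounds can be implemented faster than ours.
\end{remark}

\end{document}
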